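# A SHORT PROOF OF THE TRANSITION-LEVEL GENERALIZATION BOUND FOR GFLOWNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The central generalization theorem of da Silva et al. (2025, Theorem 5.4) bounds the detailed balance risk of a Generative Flow Network (GFlowNet). Its published proof combines a martingale concentration inequality, two PAC-Bayesian bounds and two union bounds. We give a self-contained proof that needs one elementary exponential moment, followed by the inequalities of Markov and Jensen. The printed statement requires a qualification: a five-state example shows that it can fail when trajectories have different lengths. We determine exactly the models for which it is true, and these include all models with fixed trajectory length. For each of them, we prove the theorem with a smaller right-hand side. For all other models, the same argument gives a corrected inequality whose one additional term has the best possible constant.

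## 1 INTRODUCTION

A generalization bound certifies that a small training loss carries over to unseen data. Such certificates matter for GFlowNets (Bengio et al., 2021; 2023), which are trained on a small part of a very large state graph. Da Silva et al. (2025) brought PAC-Bayesian theory to this setting. Their most elaborate bound, Theorem 5.4, which we call the *transition-level theorem*, concerns the detailed balance (DB) loss.

The published proof, which is the only one we know of, has two levels. A martingale inequality controls the fluctuations within a trajectory, and McAllester's (2013) linear bound controls the fluctuations between trajectories. We show that the first level can be removed. The only probabilistic fact needed about the martingale is that its mean is zero. The second level can be proved from scratch in a few lines.

The simplification also reveals a missing hypothesis. Dividing a martingale by a random trajectory length can change its mean, and the resulting bias does not decrease with more data. Our contributions are the following.

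1. We identify a condition without which the printed theorem is false, and give a GFlowNet that violates it (Section 4).
2. We give a short proof of the theorem, in a stronger form, whenever that condition holds (Section 5).
3. We obtain from the same proof a corrected bound for arbitrary trajectory lengths (Section 5).

Sections 2 and 3 fix the notation and explain the argument. Appendix A discusses earlier work, and Appendix B contains complete proofs.

## 2 PRELIMINARIES

**Notations and terminology.** The state graph is a finite directed acyclic graph with source $s_o$ and sink $s_f$. A fixed forward policy $p_E$ generates a trajectory $\tau=(S_0,\dots,S_{|\tau|})$ from $s_o$ to $s_f$. We consider only trajectories of positive probability and let $t_m$ be their maximum length. Taking the maximum over the whole graph would only enlarge the right-hand side of Equation 3 below.

The data are independent trajectories $\tau_1,\dots,\tau_n\sim p_E$, with lengths $t_j=|\tau_j|$. The number of observed transitions is $T=\sum_j t_j$. We write $\mathbb E$ for expectation over trajectories and $\mathbb E_P$ for expectation over parameters $\theta\sim P$.

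**GFlowNets and their risks.** A parameter $\theta$ in a Borel set $\Theta\subseteq\mathbb R^d$ measurably determines a flow $F$ and forward and backward policies $p_F$ and $p_B$. The DB loss of a transition and its conditional mean are

$$
\ell_\theta(s,s')=\left(\log\frac{F(s)\,p_F(s'|s)}{F(s')\,p_B(s|s')}\right)^2,
\qquad
\bar\ell_\theta(s)=\sum_{s'}p_E(s'|s)\,\ell_\theta(s,s').
$$

For a trajectory $\tau$, define

$$
X_\theta=\frac1{|\tau|}\sum_{i=1}^{|\tau|}\ell_\theta(S_{i-1},S_i),
\qquad
A_\theta=\frac1{|\tau|}\sum_{i=1}^{|\tau|}\bar\ell_\theta(S_{i-1}),
\qquad
M_\theta=|\tau|\,(X_\theta-A_\theta).
\tag{1}
$$

The variable $M_\theta$ is the final value $M_{t_m}(\theta)$ of the martingale of da Silva et al. Their population risk, the usual DB objective (their Equation 1), and the empirical risk are, respectively,

$$
\mathcal L(\theta)=\mathbb E A_\theta,
\qquad
\mathcal L_{\rm DB}(\theta)=\mathbb E X_\theta,
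\qquad
\hat{\mathcal L}(\theta)=\frac1n\sum_{j=1}^nX_\theta(\tau_j).
\tag{2}
$$

By a *model* we mean a state graph, a policy $p_E$ and a family of GFlowNets indexed by $\Theta$.

**The transition-level theorem.** We adopt the theorem's stated hypotheses throughout: there are constants $U>0$ and $K\ge0$ such that $\ell_\theta\le U$ and $M_\theta^2\le K$ for all $\theta$ and all trajectories. Fix a prior $Q$ on $\Theta$, numbers $\beta,\delta\in(0,1)$, and $0<\lambda\le 1/(2U)$. Put $\gamma=e-2$. The theorem asserts that, with probability at least $1-\delta$, a data-dependent posterior $P$ satisfies

$$
\mathbb E_P\mathcal L\le\frac1\beta\mathbb E_P\hat{\mathcal L}
+\left(\frac{U}{2\beta(1-\beta)n}+\frac1{\beta T\lambda}\right)\left(\mathrm{KL}(P\|Q)+\log\frac2\delta\right)
+\frac{\log t_m}{\beta T\lambda}+\frac{\gamma\lambda K}{\beta T}.
\tag{3}
$$

We say that the theorem *is true for a model* if this assertion holds for all choices of $n,Q,\beta,\delta,\lambda$ and $P$.

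## 3 OVERVIEW OF OUR RESULTS

**Fixed trajectory length.** Since $\mathbb EM_\theta=0$, a constant length gives $\mathcal L=\mathcal L_{\rm DB}$. The empirical risk is then an average of $n$ independent variables in $[0,U]$ whose mean is already $\mathcal L$. One exponential moment therefore proves Equation 3, even with all the terms containing $T$ deleted. This case includes set generation and the design of sequences of a given length.

**Variable trajectory length.** In general, the same argument bounds $\mathcal L_{\rm DB}$. It therefore proves Equation 3 whenever

$$
\mathcal L(\theta)\le\mathcal L_{\rm DB}(\theta)\quad\text{for all }\theta\in\Theta.
\tag{4}
$$

The law of large numbers shows that this condition is also necessary. When it fails, we apply the argument to a convex combination of $X_\theta$ and $A_\theta$ whose mean is exactly $\mathcal L(\theta)$.

## 4 WHEN DOES THE PRINTED BOUND NOT HOLD?

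We begin with the obstruction, since it determines how much any proof can establish.

**Proposition 4.1** (A necessary condition). *Suppose that $\mathcal L(\theta_0)>\mathcal L_{\rm DB}(\theta_0)$. Let $P=Q$ be the point mass at $\theta_0$, and let $\mathcal L_{\rm DB}(\theta_0)/\mathcal L(\theta_0)<\beta<1$. For any fixed $\lambda$ and $\delta$, the probability that Equation 3 holds tends to zero as $n\to\infty$.*

**A five-state counterexample.** Let the state graph consist of the two paths

$$
s_o\to x\to s_f\qquad\text{and}\qquad s_o\to u\to y\to s_f.
$$

Give the terminal states $x$ and $y$ reward $1$, and let $p_E$ and $p_B$ be uniform. Consider the single GFlowNet with

$$
F(s_o)=1+e,\quad F(x)=F(u)=F(y)=1,\quad F(s_f)=2,\quad p_F(u|s_o)=\frac e{1+e}.
$$

The edge $s_o\to u$ has loss $1$ and all other edges have loss $0$. Thus $\bar\ell(s_o)=1/2$, and $\bar\ell$ vanishes elsewhere.

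| Trajectory | Probability | Length | $X$ | $A$ | $M$ |
|---|---|---|---|---|---|
| through $x$ | $1/2$ | $2$ | $0$ | $1/4$ | $-1/2$ |
| through $y$ | $1/2$ | $3$ | $1/3$ | $1/6$ | $1/2$ |

The hypotheses hold with $U=1$ and $K=1/4$, but $\mathcal L=5/24>1/6=\mathcal L_{\rm DB}$. For $\beta=9/10$, the right-hand side of Equation 3 converges almost surely to $5/27$, while the left-hand side is $5/24$. The failure persists if edges into $s_f$ are not counted, since then $\mathcal L=3/8>1/4=\mathcal L_{\rm DB}$.

## 5 PAC-BAYESIAN BOUNDS FROM ONE EXPONENTIAL MOMENT

**A linear bound.** Our one probabilistic tool is the following inequality of McAllester (2013, Theorem 2), which derives from Catoni (2007). We prove it in full in Appendix B.2.

**Lemma 5.1** (Linear PAC-Bayesian bound). *Let $Y_\theta(\tau)\in[0,U]$ be measurable in $\theta$. Put $\mu(\theta)=\mathbb EY_\theta$ and $\hat\mu(\theta)=\frac1n\sum_jY_\theta(\tau_j)$. With probability at least $1-\delta$, every $P$ satisfies*

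$$
\mathbb E_P\mu\le\frac1\beta\mathbb E_P\hat\mu+\frac{U\left(\mathrm{KL}(P\|Q)+\log\frac1\delta\right)}{2\beta(1-\beta)n}.
$$

**Transition-level bounds.** Two choices of $Y_\theta$ give our main result. Define

$$
B(P)=\frac1\beta\mathbb E_P\hat{\mathcal L}+\frac{U\left(\mathrm{KL}(P\|Q)+\log\frac1\delta\right)}{2\beta(1-\beta)n},
\qquad
\Delta=\frac1n\sum_{j=1}^n\left(\frac1{t_j}-\frac1{t_m}\right).
$$

The quantity $B(P)$ is the right-hand side of Equation 3 with all terms containing $T$ deleted and $\log(2/\delta)$ reduced to $\log(1/\delta)$.

**Theorem 5.2** (Generalization bounds for the DB loss). *For every model, each of the following holds with probability at least $1-\delta$, simultaneously for all $P$:*

$$
\mathbb E_P\mathcal L_{\rm DB}\le B(P),
\tag{5}
$$

$$
\mathbb E_P\mathcal L\le B(P)+\frac{\sqrt K\,\Delta}{\beta}.
\tag{6}
$$

**Corollary 5.3** (The transition-level theorem). *With probability at least $1-\delta$, simultaneously for all $P$ and all $\lambda>0$, Equation 3 holds in each of the following forms:*

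1. *as printed, for every model satisfying Equation 4, and in particular for every model with fixed trajectory length;*
2. *for every model, with $\mathcal L_{\rm DB}$ in place of $\mathcal L$;*
3. *for every model, with the harmonic mean length $H=\big(\frac1n\sum_j1/t_j\big)^{-1}$ in place of $T$.*

By Proposition 4.1, item 1 covers every model for which the printed theorem is true. Items 1 and 2 do not use the hypothesis on $K$. Item 3 is the inequality displayed just before the last step of the published proof (see Appendix A.2).

**Sharpness.** In the example of Section 4, $\sqrt K\Delta$ converges almost surely to $\frac12\cdot\frac1{12}=\frac1{24}$, which equals $\mathcal L-\mathcal L_{\rm DB}$. Taking $\beta$ close to $1$ and $n$ large shows that the last term of Equation 6 cannot be multiplied by any constant smaller than $1$.

## 6 CONCLUSIONS

**Discussion.** Wherever the transition-level theorem is true, it follows from one exponential moment over independent trajectories. The terms involving $\lambda$, $K$ and $\log t_m$ are not needed. The bound still supports the view of da Silva et al. that long trajectories weaken the guarantee under a transition budget. For fixed length we have $n=T/t_m$, so the complexity term of $B(P)$ is proportional to $t_m/T$.

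**Future works and limitations.** We do not prove the printed statement for all models, because it is false in that generality. Like the original theorem, our results assume a bounded loss and a fixed sampling policy. We do not address the other results of da Silva et al., including their trajectory-level bound and their distributed algorithm.

# Supplementary Material

## A BACKGROUND AND RELATED WORKS

### A.1 RELATED WORKS

Neither Lemma 5.1 nor the technique of its proof is new. The quadratic bound on $e^{-z}$ is a standard way to control lower tails of nonnegative variables (Maurer, 2003). The Jensen step is the usual proof of the Donsker–Varadhan change of measure. Chugg et al. (2023) treat this pattern of argument in general. Seldin et al. (2012) develop PAC-Bayesian inequalities for martingales, and Zitouni et al. (2026) give bounds for Markovian trajectories in terms of mixing times.

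Adding a centered variable to an estimator, as we do in Equation 8, is the classical device of control variates. Liu et al. (2025) observed, in reinforcement learning for language models, that dividing by a random length biases the objective. For GFlowNets, Krichel et al. (2024) study generalization under the trajectory balance loss, and Hu et al. (2026) relate balance losses to sampling accuracy. We are not aware of an earlier proof of the transition-level theorem without martingale concentration, or of an earlier correction to it.

### A.2 COMPARISON WITH THE PUBLISHED PROOF

The proof of da Silva et al. (2025, Appendix D.7) starts from the martingale moment inequality of Beygelzimer et al. (2011). It applies a change of measure, Markov's inequality and a union bound over lengths. It then cites Lemma 5.1 with $Y_\theta=A_\theta$ and joins the two estimates by a second union bound. Our proof keeps only Lemma 5.1, which it proves, and changes the variable to which the lemma is applied.

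The last step of the published proof also has a gap. It replaces $\frac1n\sum_j1/t_j$ by $1/T$, on the grounds that $nt_j\ge T$ for every $j$. Since $T=\sum_jt_j$, this premise forces all observed lengths to be equal. Even then, $\frac1n\sum_j1/t_j$ equals $n/T$. Corollary 5.3 establishes the inequality before that step for all models (item 3), and the inequality after it for all models where it is true (item 1).

## B PROOFS

### B.1 PROOF OF PROPOSITION 4.1

We have $\mathrm{KL}(P\|Q)=0$ and $T\ge n$. By the strong law of large numbers, the right-hand side of Equation 3 converges almost surely to $\mathcal L_{\rm DB}(\theta_0)/\beta$. This is strictly less than the left-hand side $\mathcal L(\theta_0)$. ∎

### B.2 PROOF OF LEMMA 5.1

Let $c=2(1-\beta)/U$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $cY_\theta/2\le1-\beta$, we have $e^{-cY_\theta}\le1-\beta cY_\theta$. Hence

$$
\mathbb E\,e^{-cY_\theta}\le1-\beta c\mu(\theta)\le e^{-\beta c\mu(\theta)}.
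$$

By independence, $W(\theta)=\exp\{nc(\beta\mu(\theta)-\hat\mu(\theta))\}$ satisfies $\mathbb EW(\theta)\le1$. Tonelli's theorem and Markov's inequality give $\mathbb E_QW\le1/\delta$ with probability at least $1-\delta$.

On this event, take any $P$ with $\mathrm{KL}(P\|Q)<\infty$, as the claim is trivial otherwise. Let $g=\mathrm dP/\mathrm dQ$. By Jensen's inequality,

$$
nc\,\mathbb E_P[\beta\mu-\hat\mu]-\mathrm{KL}(P\|Q)
=\mathbb E_P\log\frac Wg
\le\log\mathbb E_P\frac Wg
\le\log\mathbb E_QW
\le\log\frac1\delta.
$$

Rearrange and divide by $nc\beta$. ∎

### B.3 PROOF OF THEOREM 5.2

Equation 5 is Lemma 5.1 with $Y_\theta=X_\theta$.

For Equation 6, note that the event $\{i\le|\tau|\}$ is determined by the states visited before step $i$. On this event, the conditional mean of $\ell_\theta(S_{i-1},S_i)$ given those states is $\bar\ell_\theta(S_{i-1})$. Summing over $i\le t_m$ gives

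$$
\mathbb EM_\theta=0.
\tag{7}
$$

Now take

$$
Y_\theta=\frac{|\tau|}{t_m}X_\theta+\left(1-\frac{|\tau|}{t_m}\right)A_\theta
\;=\;A_\theta+\frac{M_\theta}{t_m}
\;=\;X_\theta-\left(\frac1{|\tau|}-\frac1{t_m}\right)M_\theta.
\tag{8}
$$

The first expression shows that $Y_\theta\in[0,U]$. The second, with Equation 7, shows that $\mu=\mathcal L$. The third, with $|M_\theta|\le\sqrt K$, shows that $\hat\mu\le\hat{\mathcal L}+\sqrt K\Delta$. Lemma 5.1 now gives Equation 6. ∎

### B.4 PROOF OF COROLLARY 5.3

For every $\lambda>0$, the right-hand side of Equation 3 is at least $B(P)$. Equation 5 therefore gives item 2, and it gives item 1 under Equation 4. If the length is fixed, then $\mathcal L_{\rm DB}(\theta)-\mathcal L(\theta)=\mathbb EM_\theta/t_m=0$ by Equation 7, so Equation 4 holds.

For item 3, note that $\Delta\le1/H$ and that both $\gamma$ and $\log(2/\delta)$ exceed $1/2$. The inequality of arithmetic and geometric means gives

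$$
\frac{\sqrt K\Delta}{\beta}
\le\frac1{\beta H}\left(\frac{\lambda K}2+\frac1{2\lambda}\right)
\le\frac{\gamma\lambda K}{\beta H}+\frac{\log(2/\delta)}{\beta H\lambda}.
$$

Substitute this into Equation 6. The remaining terms of Equation 3 are nonnegative. ∎

*Remark* (Transition budgets). If sampling stops when a budget of transitions is exhausted, $n$ may be random. The results still hold, by the method of Chugg et al. (2023). The moment bound in Appendix B.2 shows that $Z_n=\mathbb E_QW$ is a nonnegative supermartingale in $n$ with $Z_0=1$. Ville's inequality states that any such process satisfies $\Pr(\sup_nZ_n\ge1/\delta)\le\delta$. Using it in place of Markov's inequality makes the bounds of Section 5 hold for all $n$ simultaneously. Proposition 4.1 also persists, because its convergence is almost sure and $n$ tends to infinity with the budget.
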